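\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\PD{\mathbb{S}^n_{++}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{The Growth Matrix of a Discrete-Time Linear-Quadratic Problem and the Value of Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy-regularized linear-quadratic (LQ) problem solved in closed form by Li (2024) has a value containing a term quadratic in the horizon. We prove that this law holds in every dimension and identify its coefficient. The main step concerns any semialgebraic map of the positive definite cone that is nonexpansive in Thompson's metric: its iterates agree with a matrix exponential $e^{t\Lambda}$ up to polynomial factors. For terminal-cost problems we find the sharp degrees of these factors, and one stationary feedback attains all the growth rates. We apply this to asset-liability management. Finally, every product of real powers of iterated logarithms occurs as a correction, and an explicit five-dimensional system has optimal cost $\ln\ln T+O(1)$.
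\end{abstract}

\section{Introduction}

The growth of the optimal cost under multiplicative noise has been studied since Athans et al.\ (1977), who computed its exponential rate for a scalar state. The same rate governs the multi-period mean--variance frontier of Li and Ng (2000). Li (2024) added an exogenous liability and an entropy reward for exploration, and solved the resulting Riccati recursion explicitly. With temperature $\lambda$ and wealth rate $\theta$, the optimal value over $T$ periods contains the term $\frac{\lambda}{4}T(T-1)\ln\theta$. The critic in that paper's learning algorithm is built from the same formulas.

We ask which parts of this solution survive when the controlled state is a vector and no closed form is available. Does exploration still contribute a constant times $T^2$, and what is the constant? The contribution is a sum of log-determinants built from the Riccati matrices $P_t$. Subadditivity gives growth rates for the largest and smallest eigenvalues of $P_t$. These determinants also depend on the eigenvalues in between, and on the position of the eigenvectors relative to the inputs.

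Earlier work does not reach those quantities. Extending Bewley and Kohlberg (1976), Bolte et al.\ (2015) proved that definable nonexpansive maps of a finite-dimensional normed space have an asymptotic velocity. After taking logarithms, this covers recursions on diagonal matrices. Without definability the conclusion fails (Gunawardena and Keane, 1995). On the full matrix cone, Gaubert and Vigeral (2012) characterized the escape rate, and Lemmens et al.\ (2018) studied the limit points of orbits. Karlsson and Margulis (1999) obtained all rates for maps that are nonexpansive in the Riemannian metric. Multiplicative noise destroys that property, as the map $P\mapsto P_{11}I$ shows. For $P\mapsto A'PA$, convergence of $P_t^{1/t}$ is known; see Nayak (2023).

We prove that $P_t^{1/t}$ converges for every definable map that is nonexpansive in Thompson's metric, with polynomial error factors when the map is semialgebraic. This answers the question, also in the presence of running costs. The proof starts from the discounted fixed points of Bewley and Kohlberg. A theorem of Kaimanovich (1989) shows that they follow a geodesic, and a recursion in the style of Crandall and Liggett (1971) transfers this to the iterates. Ziliotto (2016) proved a related Tauberian theorem in Banach spaces. Our sharp bounds for terminal costs use linear matrix inequalities, as in Ait Rami and Zhou (2000), and are a matrix counterpart of the growth results of Zijm (1984) for sets of nonnegative matrices. Our examples use approximate solutions with summable errors, the method by which Haiden et al.\ (2017) found iterated logarithms in gradient flows on quiver representations.

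Section 2 formulates the problem and states the main theorems. Section 3 treats asset-liability management. Section 4 constructs the corrections that a critic may have to represent, and Section 5 gives an explicit example. Section 6 concludes. The theorems are proved in the Appendix.

\section{Formulation}

Consider the system
\begin{equation}
x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\R^n,\quad u_t\in\R^m.
\end{equation}
The matrices $(A_t,B_t)$ are independent copies of a square-integrable random matrix $M=(A,B)$. The control $u_t$ is drawn from a density $\pi_t$ that depends on the past. Given symmetric matrices $Q\succeq0$ and $\Gamma\succeq0$, and $\lambda>0$, the exploratory LQ problem is
$$
J_T^*(x_0)=\min_\pi\ \E\left[x_T'Qx_T+\sum_{t=0}^{T-1}\left(\begin{pmatrix}x_t\\u_t\end{pmatrix}'\Gamma\begin{pmatrix}x_t\\u_t\end{pmatrix}+\lambda\int_{\R^m}\pi_t\ln\pi_t\,\mathrm du\right)\right].
$$
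We assume throughout that
\begin{equation}\label{eq:nd}
\Gamma+\E[M'QM]\succ0 .
\end{equation}
No stabilizability or irreducibility is assumed. For $P\succeq0$, define
$$
x'\cR(P)x=\min_u\begin{pmatrix}x\\u\end{pmatrix}'\big(\Gamma+\E[M'PM]\big)\begin{pmatrix}x\\u\end{pmatrix},
\qquad G(P)=\Gamma_{uu}+\E[B'PB].
$$
Let $P_t=\cR^t(Q)$, so that $t$ counts the periods remaining. As in Theorem 1 of Li (2024), backward induction with the identity $\min_\pi\int(f+\lambda\ln\pi)\pi=-\lambda\ln\int e^{-f/\lambda}$ gives
\begin{equation}\label{eq:value}
J_T^*(x)=x'P_Tx+\frac\lambda2\sum_{t=0}^{T-1}\ln\frac{\det G(P_t)}{(\pi\lambda)^m}.
\end{equation}
With $t+1$ periods remaining, the optimal policy is Gaussian with covariance $\frac\lambda2G(P_t)^{-1}$.

On the cone $\PD$ of positive definite matrices, Thompson's metric is
$$
d(X,Y)=\ln\min\{a\geq1:\ a^{-1}Y\preceq X\preceq aY\}.
$$
It is complete, and its closed balls are compact. By (\ref{eq:nd}), $P_1\in\PD$ and $\cR$ is a rational self-map of $\PD$. The map $\cR$ preserves order and satisfies $\cR(aP)\preceq a\cR(P)$ for $a\ge1$. It is therefore nonexpansive for $d$, and the following theorem applies to it.

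\begin{theorem}\label{thm:general}
Let $\cR:\PD\to\PD$ be any map that is nonexpansive for $d$ and definable in an o-minimal expansion of the real exponential field. There is a unique symmetric matrix $\Lambda$ such that, for every $P\in\PD$,
$$
d\big(\cR^t(P),e^{t\Lambda}\big)=o(t),\qquad\text{and hence}\qquad \lim_{t\to\infty}\cR^t(P)^{1/t}=e^\Lambda .
$$
If $\cR$ is semialgebraic, there is $N$ such that, for every $P\in\PD$ and all large $t$,
$$
t^{-N}e^{t\Lambda}\preceq\cR^t(P)\preceq t^{N}e^{t\Lambda}.
$$
\end{theorem}

\textit{Proof}. See Appendix B. \hfill$\Box$

\medskip
We call $\Lambda$ the \emph{growth matrix}. For $\chi\in\R$, let $V(\chi)$ be the sum of its eigenspaces with eigenvalue at most $\chi$. Set
$$
U(\chi)=\{u:\ Bu\in V(\chi)\text{ a.s., and }\Gamma_{uu}u=0\text{ if }\chi<0\},\qquad
\eta_i=\min\{\chi:\dim U(\chi)\ge i\}.
$$
By (\ref{eq:nd}), the numbers $\eta_1,\dots,\eta_m$ are finite.

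\begin{theorem}\label{thm:value}
The optimal value satisfies
$$
J_T^*(x)=x'P_Tx+\frac\lambda4(\eta_1+\dots+\eta_m)\,T^2+O(T\ln T).
$$
With $t$ periods remaining, the eigenvalues of the optimal exploration covariance are $e^{-t\eta_i+O(\ln t)}$, $i=1,\dots,m$.
\end{theorem}

\textit{Proof}. See Appendix C. \hfill$\Box$

\medskip
Thus each input direction is charged the fastest rate that it excites. Section 5 shows that the error term cannot be improved.

More can be said for a purely terminal cost, the setting of Li (2024). Write $e^\Lambda=\sum_{j=1}^r\theta_j\Pi_j$, where $\theta_1<\dots<\theta_r$ and the spectral projection $\Pi_j$ has rank $n_j$. Put $V_j=V(\ln\theta_j)$ and $V_0=\{0\}$.

\begin{theorem}\label{thm:terminal}
Suppose that $\Gamma=0$.
\begin{enumerate}
\item[(a)] There are $c,C>0$ such that, for all $t\ge1$,
$$
c\sum_j t^{-2(n_j-1)}\theta_j^t\,\Pi_j\ \preceq\ P_t\ \preceq\ C\sum_j t^{2(n_j-1)}\theta_j^t\,\Pi_j .
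$$
\item[(b)] There is a constant gain $K$ with $(A+BK)V_j\subseteq V_j$ a.s.\ for every $j$. The terminal cost of the policy $u_t=Kx_t$ obeys the upper bound in (a).
\item[(c)] $\theta_j=\sup\{a\ge0:\ \E[M'PM]\succeq a\diag(P,0)\text{ for some }P\succeq0\text{ with }\ker P=V_{j-1}\}$.
\end{enumerate}
\end{theorem}

\textit{Proof}. See Appendix D. \hfill$\Box$

\medskip
Both exponents in (a) are sharp. An uncontrolled deterministic Jordan block of size $n_j$ with eigenvalue $\sqrt{\theta_j}$ contributes eigenvalues of orders $t^{\pm2(n_j-1)}\theta_j^t$.

\section{Mean--Variance Model with Benefit Payments}

Let $r_f>0$ be the risk-free return, $r_t$ the excess return of a risky asset, and $q_t$ the growth factor of a liability. The pairs $(r_t,q_t)$ are i.i.d.\ and square-integrable. We let the fund pay a fixed fraction $b$ of its liability in each period:
$$
x_{t+1}=r_fx_t+r_tu_t-b\,l_t,\qquad l_{t+1}=q_tl_t .
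$$
After the usual Lagrangian shift of wealth, the mean--variance problem has terminal cost $(x_T-l_T)^2$. The case $b=0$ is the application in Li (2024). Assume that $1,r_t,q_t$ are linearly independent, so that the liability cannot be replicated. Then (\ref{eq:nd}) holds. Put
$$
\theta_x=r_f^2\,\frac{\mathrm{Var}(r_t)}{\E[r_t^2]},\qquad\theta_l=\E[q_t^2].
$$

\begin{proposition}
If $b=0$, then $e^\Lambda=\diag(\theta_x,\theta_l)$. If $b\ne0$, then $e^\Lambda=\diag(\theta_x,\max\{\theta_x,\theta_l\})$. In both cases exploration contributes $\frac\lambda4T^2\ln\theta_x+O(T\ln T)$ to the value.
\end{proposition}

\textit{Proof}. If $b=0$, then $\cR^t(I)=\diag(\theta_x^t,\theta_l^t)$. Let $b\neq0$. From a state with $l_0=0$, the optimal terminal cost is $\theta_x^tx_0^2$.

Suppose that there are two rates. By Theorem \ref{thm:terminal}(b), the line $V_1$ is preserved by a feedback. A line through $(k,1)$ would require $r_fk+r_tu-b=kq_t$ a.s., which is impossible. So $V_1=\{l=0\}$ and $\theta_1=\theta_x$, and Theorem \ref{thm:terminal}(c) gives $\theta_2=\theta_l$.

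If there is only one rate, it is $\theta_x$. It is at least $\theta_l$, because $\cR^t(I)\succeq\diag(0,\theta_l^t)$. In every case the input acts along the wealth axis, so $\eta_1=\ln\theta_x$. \hfill$\Box$

\medskip
The coefficient found by Li (2024) therefore survives benefit payments, although the growth matrix can jump at $b=0$.

\section{Parameterization of the Value Function}

In the critic of Li (2024), each entry of $P_t$ is a finite sum of terms $c\,t^k\theta^t$ with integers $k\ge0$. By Theorem \ref{thm:general}, this form is accurate up to polynomial factors in every dimension. We now show that it need not be accurate up to constants.

Put $L_0=t$ and $L_{j+1}=\ln L_j$. We write $f\asymp g$ if each is at most a constant times the other for large $t$.

\begin{theorem}\label{thm:real}
For any $\theta>0$, any $k\ge0$ and any real numbers $b_0,\dots,b_k$, there is a system satisfying (\ref{eq:nd}), with $\Gamma=0$ and $Q=I$, and a state $x$ such that
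$$
x'P_tx\asymp\theta^t\,t^{b_0}(\ln t)^{b_1}(\ln\ln t)^{b_2}\cdots L_k^{b_k}.
$$
\end{theorem}

\textit{Proof}. See Appendix E. \hfill$\Box$

\section{An Explicit Example}

Iterated logarithms already appear with a single standard white noise $w_t$ and coefficients $0,\pm1$. Take $\Gamma=0$, $Q=I$ and
$$
\begin{aligned}
x^0_{t+1}&=x^0_t, & x^1_{t+1}&=x^1_t-u^1_t+x^0_tw_t, & x^2_{t+1}&=x^2_t-u^2_t+u^1_tw_t,\\
x^3_{t+1}&=x^3_t+u^2_tw_t, & x^4_{t+1}&=x^4_t+x^3_tw_t .
\end{aligned}
$$
Write $p:q=(1/p+1/q)^{-1}$ for the parallel sum. Then $\cR$ maps $\diag(p_0,\dots,p_4)$ to
$$
\diag(p_0+p_1,\ \ p_1:p_2,\ \ p_2:p_3,\ \ p_3+p_4,\ \ p_4).
$$
With $H_t=\sum_{s=1}^t1/s$, we obtain in turn $p_4=1$, $p_3=t+1$, $1/p_2=1+H_t$ and $1/p_1=1+tH_t$. From $x_0=(1,0,0,0,0)'$, therefore,
$$
\min_u\E|x_T|^2=1+\sum_{t=0}^{T-1}\frac1{1+tH_t}=\ln\ln T+O(1).
$$
Here $\Lambda=0$ and $\det G(P_t)=(p_1+p_2)(p_2+p_3)\asymp t/\ln t$. Hence
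$$
J_T^*(0)=\frac\lambda2\,(T\ln T-T\ln\ln T)+O(T),
$$
so the error term of Theorem \ref{thm:value} is attained.

The pattern sum, parallel, parallel, sum is the start of the Thue--Morse sequence. Appendix E shows that the same construction with its first $2^k$ letters, in dimension $2^k+1$, has optimal cost of order $L_k(T)$.

\section{Conclusion}

The exponential rates and the $T^2$ law in the solution of Li (2024) hold for every LQ problem satisfying (\ref{eq:nd}). Both come from a growth matrix, which exists for all definable nonexpansive maps of the positive definite cone. The closed form itself does not extend, since the corrections can involve logarithms iterated any number of times. We have not determined whether every correction in the matrix recursion has the form in Theorem \ref{thm:real}.

\appendix

\section{Lemmas}

\begin{lemma}\label{lem:metric}
Let $X,Y\in\PD$.
\begin{enumerate}
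\item[(i)] $d(X^a,Y^a)\le a\,d(X,Y)$ for $0\le a\le1$.
\item[(ii)] $d(X^a,X^b)=|a-b|\,d(X,I)$.
\item[(iii)] The function $a\mapsto d(X^a,Y)$ is convex.
\end{enumerate}
\end{lemma}

\textit{Proof}. Part (i) is the L\"owner--Heinz inequality, and (ii) follows by diagonalization. For (iii), $d(X^a,Y)$ is the supremum of $\ln(v'X^{\pm a}v/v'Y^{\pm1}v)$ over $v\neq0$ and the two choices of a common sign. Each such function is the logarithm of a nonnegative combination of exponentials in $a$, so it is convex. \hfill$\Box$

\medskip
The next two lemmas are published results.

\begin{lemma}[Kaimanovich, 1989]\label{lem:K}
Let $X_s\in\PD$, $s=1,2,\dots$, satisfy $d(X_s,X_{s+1})=o(s)$. Suppose that the ordered eigenvalues of $s^{-1}\ln X_s$ converge. Then $d(X_s,e^{s\Lambda})=o(s)$ for some symmetric $\Lambda$.
\end{lemma}

This is the criterion for regular sequences in a symmetric space. It is usually stated for the invariant Riemannian metric, which lies between $d$ and $\sqrt n\,d$.

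\begin{lemma}[Wilkie, 1996; Miller, 1994]\label{lem:omin}
The real exponential field is o-minimal. So is the real field with all power functions, denoted by $\R^{\R}$. Every function on a half-line $(q_0,\infty)$ that is definable in $\R^\R$ is eventually zero or asymptotic to $c\,q^\alpha$, with $c\ne0$ and $\alpha\in\R$.
\end{lemma}

We also use the monotonicity theorem: a function of one variable that is definable in an o-minimal structure is eventually monotone.

\section{Proof of Theorem \ref{thm:general}}

Any two orbits stay within a bounded distance, so in this proof we take $P_t=\cR^t(I)$. Put $\kappa=d(\cR(I),I)$. Then $d(P_t,I)\le\kappa t$.

\paragraph{Step 1: discounted fixed points.}
For real $s\ge1$, the map $X\mapsto\cR(X^{1-1/s})$ is a contraction by Lemma \ref{lem:metric}(i). Let $X_s$ be its fixed point, and put $X_0=I$. From $d(X_s,I)\le(1-1/s)d(X_s,I)+\kappa$ we get $d(X_s,I)\le\kappa s$. By Lemma \ref{lem:metric}(i) and (ii),
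$$
d(X_s,X_{s+1})\le\Big(1-\frac1s\Big)d(X_s,X_{s+1})+\Big(\frac1s-\frac1{s+1}\Big)\kappa(s+1).
$$
Hence $d(X_s,X_{s+1})\le\kappa$.

The map $(X,a)\mapsto X^a$ is definable, by the spectral decomposition. So $s\mapsto X_s$ is definable. The ordered eigenvalues of $s^{-1}\ln X_s$ are bounded and definable, and therefore converge. Lemma \ref{lem:K} gives a symmetric $\Lambda$ with
$$
\varepsilon_T:=\max_{s=0,\dots,T}d(X_s,e^{s\Lambda})=o(T).
$$

\paragraph{Step 2: passage to the iterates.}
Take integers $1\le h\le s\le T$. Nonexpansiveness and Lemma \ref{lem:metric}(iii) give
$$
d(X_s,P_{t+1})\le d(X_s^{1-1/s},P_t)\le\Big(1-\frac1h\Big)d(X_s,P_t)+\frac1h\,d(X_s^{1-h/s},P_t).
$$
Both $X_s^{1-h/s}$ and $X_{s-h}$ lie within $\varepsilon_T$ of $e^{(s-h)\Lambda}$, the former by Lemma \ref{lem:metric}(i). Thus $D_k(t)=d(X_{kh},P_t)$ satisfies
$$
D_k(t+1)\le\Big(1-\frac1h\Big)D_k(t)+\frac1hD_{k-1}(t)+\frac{2\varepsilon_T}h,\qquad1\le k\le T/h.
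$$
We claim that
\begin{equation}\label{eq:CL}
D_k(t)\le\kappa\sqrt{(kh-t)^2+ht}+\frac{2t\,\varepsilon_T}h .
\end{equation}
This holds if $k=0$ or $t=0$. The induction step in $t$ follows from the concavity of the square root and the identity
$$
\Big(1-\frac1h\Big)(kh-t)^2+\frac1h(kh-h-t)^2+ht=(kh-t-1)^2+h(t+1)-1 .
$$
Fix $\delta\in(0,1)$, and use (\ref{eq:CL}) with $h=\lceil\delta T\rceil$, $k=\lfloor T/h\rfloor$ and $t=T$. Since $d(X_{kh},e^{T\Lambda})\le\varepsilon_T+h\|\Lambda\|$, we obtain
$$
\limsup_{T\to\infty}\frac1T\,d(P_T,e^{T\Lambda})\le\kappa\sqrt{\delta^2+\delta}+\delta\|\Lambda\|.
$$
Letting $\delta\to0$ gives $d(P_T,e^{T\Lambda})=o(T)$. By Lemma \ref{lem:metric}(i), $P_T^{1/T}\to e^\Lambda$, which also proves uniqueness.

\paragraph{Step 3: removing the exponential part.}
Now let $\cR$ be semialgebraic. In Steps 3 and 4, definable means definable in $\R^\R$. Note that $e^{d(X,Y)}$ is a semialgebraic function. For $q\geq1$, define
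$$
\Phi_q(Y)=(eq)^{-\Lambda/2}\,\cR\big(q^{\Lambda/2}Yq^{\Lambda/2}\big)\,(eq)^{-\Lambda/2}.
$$
This family is definable in $(q,Y)$. Each $\Phi_q$ is nonexpansive, because congruences are isometries. The matrices $Y_t=e^{-t\Lambda/2}P_te^{-t\Lambda/2}$ satisfy $Y_{t+1}=\Phi_{e^t}(Y_t)$ and $d(Y_t,I)=o(t)$. We must improve the last bound to $O(\ln t)$.

We have $d(\Phi_{e^t}(I),I)\le d(I,Y_t)+d(Y_{t+1},I)=o(t)$. By Lemma \ref{lem:omin}, the definable function $e^{d(\Phi_q(I),I)}$ is then bounded as $q\to\infty$. For each $Y$, the definable curve $\Phi_q(Y)$ therefore stays in a compact subset of $\PD$ and converges. The limit $\Phi$ is definable and nonexpansive. By equicontinuity, the convergence is uniform on balls.

Let $\rho(q)$ be the supremum of those $r\in[1,q]$ for which
$$
e^{d(\Phi_q(Y),\Phi(Y))}\le1+1/r\quad\text{whenever}\quad e^{d(Y,I)}\le r .
$$
This function is definable and tends to infinity. So $\rho(q)>q^c$ for some $c>0$ and all large $q$. As $d(Y_t,I)=o(t)$, it follows that $d(Y_{t+1},\Phi(Y_t))\le e^{-ct}$ for large $t$. These errors are summable, so
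\begin{equation}\label{eq:shadow}
\sup_t d\big(Y_t,\Phi^t(I)\big)<\infty .
\end{equation}

\paragraph{Step 4: the polynomial bound.}
By (\ref{eq:shadow}), $b_s=\max_{t\le s}d(\Phi^t(I),I)$ is $o(s)$. For an integer $s\geq1$, let $Z$ solve $Z=\Phi(Z^{1-1/s})$. For $t<s$, Lemma \ref{lem:metric}(iii) gives
$$
d(Z,\Phi^{t+1}(I))\le(1-1/s)\,d(Z,\Phi^t(I))+b_s/s .
$$
Hence $d(Z,I)\le d(Z,\Phi^s(I))+b_s\le e^{-1}d(Z,I)+2b_s$. It follows that
$$
d(\Phi(Z),Z)\le d(Z,Z^{1-1/s})=d(Z,I)/s\le4b_s/s\to0 .
$$
The definable function
$$
\varphi(r)=\min\big\{e^{d(\Phi(Y),Y)}-1:\ e^{d(Y,I)}\le r\big\}
$$
therefore tends to zero. By Lemma \ref{lem:omin}, $\varphi(r)\le r^{-\beta}$ for some $\beta>0$ and all large $r$. Choose a minimizer $Y$ for $r=t^{1/\beta}$. Then
$$
d(\Phi^t(I),I)\le2\,d(Y,I)+t\,d(\Phi(Y),Y)\le\frac2\beta\ln t+1 .
$$
Together with (\ref{eq:shadow}), this gives $d(P_t,e^{t\Lambda})=d(Y_t,I)=O(\ln t)$. \hfill$\Box$

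\section{Proof of Theorem \ref{thm:value}}

By Theorem \ref{thm:general}, $G(P_t)$ lies between $t^{-N}G(e^{t\Lambda})$ and $t^NG(e^{t\Lambda})$ for some $N$ and all large $t$. Let $\chi$ range over the eigenvalues of $\Lambda$ together with $0$. Then $G(e^{t\Lambda})=\sum_\chi e^{t\chi}G_\chi$, where $G_\chi=\E[B'\Pi_\chi B]+1_{\{\chi=0\}}\Gamma_{uu}$ and $\Pi_\chi$ projects onto $\ker(\Lambda-\chi I)$. In the order of symmetric matrices,
$$
G(e^{t\Lambda})\asymp\sum_\chi e^{t\chi}\sum_{\chi'\ge\chi}G_{\chi'} .
$$
The inner sum has kernel $\bigcup_{\zeta<\chi}U(\zeta)$. It is thus comparable to the projection onto the orthogonal complement of that subspace. In an orthonormal basis adapted to the flag $U(\cdot)$, this gives
$$
G(e^{t\Lambda})\asymp\diag(e^{t\eta_1},\dots,e^{t\eta_m}).
$$
The statement on covariances follows. Also $\ln\det G(P_t)=t\sum_i\eta_i+O(\ln t)$, which we sum in (\ref{eq:value}). \hfill$\Box$

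\section{Proof of Theorem \ref{thm:terminal}}

We allow $m=0$ in this proof.

\paragraph{Step 1: enlarging an invariant subspace.}
Let $V\ne\R^n$ be a subspace with a linear map $K:V\to\R^m$ such that $(A+BK)V\subseteq V$ a.s. Let $\vartheta(V)$ be the supremum in (c), with $V$ in place of $V_{j-1}$. It is at most $\E\|A\|^2$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$. Let $U$ be the orthogonal complement of $\{u:\Pi Bu=0\text{ a.s.}\}$, and let $\bar M$ be the restriction of $\Pi M$ to $V^\perp\times U$. We have
$$
\Pi(Ax+Bu)=\Pi A\Pi x+\Pi B\big(u-K(x-\Pi x)\big).
$$
So the inequality in (c) only needs to be checked on $V^\perp\times U$.

Let $a>\vartheta(V)$. No $P\succ0$ on $V^\perp$ satisfies $\E[\bar M'P\bar M]-a\diag(P,0)\succ0$. Separate the linear space of pairs $(P,\E[\bar M'P\bar M]-a\diag(P,0))$ from the open cone of pairs of positive definite matrices. This yields $Z,\Sigma\succeq0$, not both zero, with
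$$
Z+\E[\bar M\Sigma\bar M']=a\Sigma_{xx}.
$$
Necessarily $\Sigma\neq0$. Normalize its trace to one and let $a\downarrow\vartheta(V)$ along a subsequence. We obtain $\Sigma\succeq0$ of trace one with $\E[\bar M\Sigma\bar M']\preceq\vartheta(V)\Sigma_{xx}$. The matrix $S=\Sigma_{xx}$ is nonzero, since otherwise $\Pi Bu=0$ a.s.\ for some nonzero $u\in U$.

Put $\bar K=\Sigma_{ux}S^+$, where $S^+$ is the pseudoinverse, and $N=\Pi(A+B\bar K)$ on $V^\perp$. Taking a Schur complement gives $\Sigma\succeq\binom{I}{\bar K}S\binom{I}{\bar K}'$. Therefore
$$
\E[NSN']\preceq\vartheta(V)S .
$$
It follows that $N$ preserves $\ran S$ a.s. For independent copies $N_i$ and $z\in\ran S$, it also follows that $\E|N_t\cdots N_1z|^2\le C\vartheta(V)^t|z|^2$. Extending $K$ by $\bar K$ on $\ran S$ makes $V\oplus\ran S$ invariant.

\paragraph{Step 2: the upper bound and the rates.}
Starting from $\{0\}$, Step 1 produces one gain $K$ and an invariant flag $\{0\}=F_0\subset\dots\subset F_s=\R^n$. Put $\vartheta_i=\vartheta(F_{i-1})$. Since $\cR(I)\succ0$, we have $\vartheta_1>0$.

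Let $1=i_1<\dots<i_r$ be the indices at which $\vartheta_i$ exceeds all its predecessors. Define $\hat\theta_j=\vartheta_{i_j}$, $\hat V_{j-1}=F_{i_j-1}$ and $\hat V_r=\R^n$. Let $\hat\Pi_j$ be the orthogonal projection onto $\hat V_j\cap\hat V_{j-1}^\perp$, of rank $\hat n_j$.

Under $u_t=Kx_t$, let $y_i(t)$ be the $L^2$ norm of the component of $x_t$ in $F_i\cap F_{i-1}^\perp$. The closed loop is block triangular. Variation of constants, independence and Minkowski's inequality give
$$
y_i(t)\le C\vartheta_i^{t/2}y_i(0)+C\sum_{\tau<t}\vartheta_i^{(t-1-\tau)/2}\sum_{l>i}y_l(\tau).
$$
Let $x_0\in\hat V_j$. At most $\hat n_j$ blocks lie between $\hat V_{j-1}$ and $\hat V_j$, and they have $\vartheta_i\le\hat\theta_j$. Each of them below the top one adds at most one power of $t$. The blocks inside $\hat V_{j-1}$ have $\vartheta_i<\hat\theta_j$ and add none. Thus $\E|x_t|^2\le Ct^{2(\hat n_j-1)}\hat\theta_j^t|x_0|^2$. By linearity, the cost matrix of this policy, and hence $P_t$, is at most
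$$
C\sum_jt^{2(\hat n_j-1)}\hat\theta_j^t\,\hat\Pi_j .
$$

Conversely, for $0<a<\hat\theta_j$ there is $P\succeq0$ with kernel $\hat V_{j-1}$ and $\cR(P)\succeq aP$. Since $P_1\succeq cP$ for some $c>0$, homogeneity gives $P_t\succeq c_aa^t\hat\Pi_j$. Averaging these bounds over $j$ shows that $d(P_t,\sum_j\hat\theta_j^t\hat\Pi_j)=o(t)$. By the uniqueness of $\Lambda$, we have $\hat\theta_j=\theta_j$ and $\hat\Pi_j=\Pi_j$. This proves (b), (c) and the upper bound in (a).

\paragraph{Step 3: the lower bound.}
We show that $P_t^{-1}$ also solves a terminal-cost Riccati recursion. Let $P\succ0$ and $\mathcal G=\E[M'PM]\succ0$. The matrix $\cR(P)^{-1}$ is the upper left block of $\mathcal G^{-1}$. By least squares,
$$
\xi'\cR(P)^{-1}\xi=\min\Big\{\E[\zeta'P^{-1}\zeta]:\ \E[M'\zeta]=\tbinom\xi0\Big\},
$$
with minimizer $\zeta=PM\mathcal G^{-1}\binom\xi0$. We may thus restrict $\zeta$ to random vectors whose entries lie in the linear span of the entries of $M$. This space is finite-dimensional and does not depend on $P$.

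In this space the solutions of the constraint are $\zeta=A^\sharp\xi+B^\sharp v$. Here $A^\sharp\xi=M\,\E[M'M]^{-1}\binom\xi0$, and the columns of $B^\sharp$ form a basis of the solutions for $\xi=0$. The map $(\xi,v)\mapsto\zeta$ is injective. So the system $(A^\sharp,B^\sharp)$ satisfies (\ref{eq:nd}) with terminal weight $P_1^{-1}$, and its Riccati map sends $P^{-1}$ to $\cR(P)^{-1}$.

The growth matrix of this system is $-\Lambda$. Step 2 applied to it gives
$$
P_t^{-1}\preceq C\sum_jt^{2(n_j-1)}\theta_j^{-t}\,\Pi_j .
$$
Inverting proves the lower bound. \hfill$\Box$

\section{Proof of Theorem \ref{thm:real}}

\paragraph{Step 1: networks.}
A \emph{network} is a self-map $g$ of $(0,\infty)^n$ in which each coordinate is a sum node $g_i(p)=ap_j+bp_k$, with $a,b>0$, or a parallel node $g_i(p)=p_j:p_k$. A constant node $g_i(p)=p_i$ is a special sum node.

Every network comes from a control system. Take independent standard noises $w_i,\tilde w_i$. Let a sum node contribute $x^i(\sqrt a\,w_ie_j+\sqrt b\,\tilde w_ie_k)$ to the next state. Give each parallel node its own control $u^i$, and let it contribute $(x^i-u^i)w_ie_j+u^i\tilde w_ie_k$. Multiply the total by $\sqrt\theta$. Then (\ref{eq:nd}) holds for $Q=I$, and $\cR(\diag p)=\theta\diag g(p)$.

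Call $L_0^{b_0}\cdots L_k^{b_k}$ a \emph{monomial}. Call it \emph{realizable} if, for some network, it has the same order as a coordinate of $g^t(1,\dots,1)$. It suffices to show that every monomial is realizable.

A network is nonexpansive for the sup norm in logarithmic coordinates. So $g^t(1,\dots,1)\asymp f(t)$ for any eventually positive vector function $f$ whose \emph{defects} $\ln g_i(f(t))-\ln f_i(t+1)$ are absolutely summable.

\paragraph{Step 2: Thue--Morse words.}
Define operators on functions by $\mathsf Sf=\dot f$ and $\mathsf Pf=1/\mathsf S(1/f)$. Define words by $\sigma_0=\mathsf S$ and $\sigma_{j+1}=\sigma_j\bar\sigma_j$, where the bar exchanges the two letters. The letters of a word are applied from left to right.

All functions below belong to Hardy's field of logarithmico-exponential functions. They are eventually monotone, and by l'H\^opital's rule an asymptotic equivalence between two of them that tend to infinity may be differentiated.

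Let $f\sim c\mu$, where $c>0$ and $\mu$ is a monomial in $L_j,L_{j+1},\dots$. We claim that
\begin{equation}\label{eq:TM}
\sigma_jf\sim c\,\frac{\mathrm d\mu}{\mathrm dL_j}\quad\text{if }\mu\to\infty,\qquad
\bar\sigma_jf\sim c\Big(\frac{\mathrm d(1/\mu)}{\mathrm dL_j}\Big)^{-1}\quad\text{if }\mu\to0,
\end{equation}
and that all intermediate functions are eventually positive. The substitution $f\mapsto1/f$ exchanges the two statements, and they hold for $j=0$.

Assume them for $j$. Let $\mu\to\infty$ be a monomial in $L_{j+1},L_{j+2},\dots$. Then $\mathrm d\mu/\mathrm dL_{j+1}\sim c'\nu$, with $c'>0$ and $\nu$ a monomial in the same variables. So $\sigma_jf\sim cc'\nu/L_j$, which tends to zero. Since $\mathrm d(L_j/\nu)/\mathrm dL_j\sim1/\nu$, applying $\bar\sigma_j$ gives a function asymptotic to $cc'\nu$. This proves (\ref{eq:TM}).

\paragraph{Step 3: powers of one logarithm.}
Start from $f_0=L_j^\alpha$. Apply a word letter by letter, obtaining eventually positive functions $f_1,\dots,f_N$. For $i<N$, set $g_i(p)=p_i+p_{i+1}$ if $f_{i+1}=\mathsf Sf_i$, and $g_i(p)=p_i:p_{i+1}$ if $f_{i+1}=\mathsf Pf_i$.

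By induction, $f_i/f_0$ and $\ell_i=\dot f_i/f_i$ are rational functions of $L_0,\dots,L_j$. Every nonzero such function has logarithmic derivative $O(1/t)$. Hence $\ell_i=O(1/t)$ and $\dot\ell_i=O(t^{-2})$. The ratio $g_i(f)/f_i$ equals $1+\ell_i$ or $(1-\ell_i)^{-1}$. So the defect at each node $i<N$ is $O(t^{-2})$. It remains to define node $N$.

If $\alpha$ is a positive integer, use the word $\sigma_j$ repeated $\alpha$ times. By (\ref{eq:TM}), $f_N$ has a positive finite limit. Make node $N$ constant. Its defects are absolutely summable, because $f_N$ is eventually monotone. So $L_j^\alpha$ is realizable. The case $\alpha=1$ is the chain of Section 5. Negative integers are treated in the same way with $\bar\sigma_j$, and $\alpha=0$ is trivial.

If $0<\alpha<1$, use the word $\sigma_j\bar\sigma_j$. By (\ref{eq:TM}), $f_N=cf_0(1+\epsilon)$, with $c=\alpha/(1-\alpha)$ and $\epsilon\to0$. As $\epsilon$ is rational in $L_0,\dots,L_j$, it is $O(1/L_j)$. Set $g_N(p)=p_N+cp_1$. Since $f_1=\dot f_0$, the defect at node $N$ is
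$$
\frac{\ell_0}{1+\epsilon}-\ell_0-\frac{\dot\epsilon}{1+\epsilon}+O(t^{-2})=O\Big(\frac{\dot L_j}{L_j^2}+|\dot\epsilon|+t^{-2}\Big).
$$
This is summable, so $L_j^\alpha$ is again realizable.

\paragraph{Step 4: geometric means.}
Let $\mu$ and $\nu$ be distinct realizable monomials, labeled so that $\mu/\nu\to0$. For large $N$, the monomial $\delta=(\mu/\nu)^{1/N}$ satisfies $\delta\to0$ and $t\delta\to\infty$. Take disjoint networks with nodes $z_0\asymp\nu$ and $z_N\asymp\mu$. For $0<i<N$, add the nodes
$$
y_i(t+1)=z_i(t)+z_{i+1}(t),\qquad z_i(t+1)=y_i(t):z_{i-1}(t).
$$
Given constants $c_i>0$, put $\rho_i=c_{i+1}/c_i$ and
$$
Z_i=c_i\nu\delta^i,\qquad Y_i=Z_i\Big(1+\frac{\rho_{i-1}+\rho_i}2\,\delta\Big).
$$
Both $(Z_i+Z_{i+1})/Y_i$ and $(Y_i:Z_{i-1})/Z_i$ equal $1+\frac12(\rho_i-\rho_{i-1})\delta+O(\delta^2)$. In one time step, $Y_i$ and $Z_i$ change by factors $1+O(1/t)=1+o(\delta)$. So for large $t$, $(Y,Z)$ is a supersolution if $c_i=2^{-i^2}$ and a subsolution if $c_i=2^{i^2}$.

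Multiply the supersolution by a large constant and the subsolution by a small one. They then bound $z_0$ and $z_N$ at all large times, and the new nodes at one starting time. By monotonicity they bound the new nodes from then on. Hence $z_i\asymp\nu^{1-i/N}\mu^{i/N}$.

The exponent vectors of realizable monomials are therefore closed under rational convex combinations. Every real number is the average of an integer and a number in $[0,1)$. By Step 3, every real power of $L_j$ is then realizable. Finally, $L_0^{b_0}\cdots L_k^{b_k}$ is the geometric mean of the monomials $L_j^{(k+1)b_j}$, $j=0,\dots,k$. \hfill$\Box$

\end{document}
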